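# Sharp Limits of Feature Screening for Padded Interval-Valued Response, with Application to Posted Salaries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhong, Qian, Liu, Zhu and Li (2023) screen binary predictors of an interval-valued response by the Absolute Distribution Difference (ADD). Their theory rests on noninformative censoring, whereas their simulations pad the true response by random amounts on each side. We determine how far their guarantee can be extended to padded intervals. Let the response lie in $[0,M]$, let the paddings be independent of the response and predictors, and let intervals have width at most one. Suppose that active predictors have unnormalized ADD at least a fixed $\rho$, that predictor frequencies are bounded away from zero and one, that $M\le p$, and that at most $\sqrt p/4$ of the $p$ predictors are active or retained. We show that the minimax sample size for sure screening has exact order
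$$M^{2\max\{1,\lfloor 1/\rho\rfloor\}}\log p.$$
Thus the complete-data order survives precisely when the signal exceeds half the maximal width, and each threshold $1/2,1/3,1/4,\dots$ costs another factor $M^2$. When the two paddings are mutually independent, using both endpoints restores the order $M^2\log p$. Every fixed point of the interval still has a staircase, which we also determine. Finally, for every $\rho<1$ we give a padded model in which ADD screening is asymptotically no better than random selection.

**KEYWORDS:** Deconvolution; Feature screening; Interval-valued response; Minimax lower bound; Wasserstein distance

## 1. Introduction

A job advertisement usually reports a salary band, and its text contains many words that may be related to pay. Zhong et al. (2023) proposed to rank each word by its ADD, the area between the salary distribution functions with and without that word. Their procedure, ADD-SIS, estimates both functions by the nonparametric maximum likelihood estimator (NPMLE) of Turnbull (1976). Their Theorem 3.1 gives the sure screening property of Fan and Lv (2008). In effect, it asks for a sample size of order $\omega^{-2}\log p$, where $\omega$ is the smallest active ADD as a fraction of the salary range.

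Two questions arise from that article. The first concerns how the interval is produced. The proof uses the theory of Yu et al. (1998), in which inspection points are independent of the response. The simulations instead subtract one random amount from the response and add another, imitating an employer who builds a band around an intended salary. We call such an interval *padded*. Does the guarantee extend to padded intervals, for ADD-SIS or for any other procedure?

The second question concerns the value of the interval. Zhong et al. compare ADD-SIS with procedures that keep only the midpoint or a one-third point. How much can be gained by using both endpoints?

Padding is additive measurement error, and the ADD is a Wasserstein distance, so the closest literature is on deconvolution. Dedecker, Fischer, and Michel (2015) and Rousseau and Scricciolo (2024) obtained Wasserstein rates for known errors with nonvanishing characteristic function. Durot and Mukherjee (2024) let the noise level vanish, which corresponds to large $M$ here. The characteristic function of a bounded error, however, often has zeros. Hall and Meister (2007) and Belomestny and Goldenshluger (2021) studied density estimation for known errors with periodic zeros. The latter work, which includes binomial errors, shows how the multiplicity of the zeros interacts with the spread of the target. Meister and Neumann (2010) showed that replicated measurements can remove the effect of zeros. Capitao-Miniconi, Gassiat, and Lehéricy (2024) treated replicates with unknown independent errors.

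In this article the error law is unknown, and nothing is assumed about its characteristic function. We find the worst-case sample size up to a constant factor, including the exact signal levels at which its exponent jumps. We know of no earlier result of this kind in screening or in deconvolution. The thresholds are exact because two classical extremal problems fit together. Positivity limits how soon a characteristic function can have a multiple zero, as in Obrechkoff (1923). The Bohr–Favard inequality limits how much Wasserstein distance can be carried by high frequencies. One lattice example is extremal for both.

There are three contributions. First, we prove the staircase formula, with an explicit lower bound and a matching procedure. Second, for mutually independent paddings, we find the exact order of the gain of the whole interval over each fixed single point. Third, we show that ADD-SIS can miss a word that moves the salary by almost a full interval width.

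Section 2 describes the model. Section 3 gives the procedure and the main results, and Section 4 gives the least favorable examples. Section 5 evaluates the bounds on the scale of posted salaries, and Section 6 concludes. All proofs are in the Supplementary Materials below.

## 2. Data and Setups

### 2.1. Data

Take the largest allowed interval width as the unit of salary. The unobserved response is $Y\in[0,M]$, where $M\ge2$ is an integer. The predictors are $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}\in\{0,1\}^p$, with arbitrary dependence. We observe $n$ independent copies of $(\mathbf x,Y^L,Y^R)$, where
$$Y^L=Y-U,\qquad Y^R=Y+V,\qquad U,V\ge0,\qquad U+V\le1. \tag{2.1}$$
The pair $(U,V)$ is independent of $(\mathbf x,Y)$ and has an unknown law.

The two paddings may depend on each other, as they do when a band of fixed width is placed at random around the salary. In the simulations of Zhong et al. they are mutually independent before rounding.

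For $a\in[0,1]$, write
$$Z_a=(1-a)Y^L+aY^R=Y-(1-a)U+aV.$$
The single-point summaries M1, M2 and M3 of Zhong et al. are $Z_{1/3}$, $Z_{1/2}$ and $Z_{2/3}$.

### 2.2. Setups

Let $F_{+k}$ and $F_{-k}$ be the distribution functions of $Y$ given $X_k=1$ and $X_k=0$. Define
$$W_k=\int|F_{+k}(y)-F_{-k}(y)|\,dy,\qquad \mathcal D=\{k:W_k>0\}.$$
The ADD of Zhong et al. is a Riemann sum for $W_k$, divided by the span of the endpoints. A signal $W_k=\rho$ therefore corresponds to $\omega\approx\rho/M$, and their sample size becomes $M^2\rho^{-2}\log p$. In all our lower bounds, $\mathcal D$ is a singleton and agrees with their definition of the active set.

A *screening procedure* is any possibly randomized rule that returns a set $\widehat{\mathcal D}$ of at most $d$ predictors, where $d\ge1$. The *minimax sample size* of a class of laws is the smallest $n$ for which some procedure has $\Pr(\mathcal D\subseteq\widehat{\mathcal D})\ge1/2$ throughout the class.

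## 3. Statistical Methodology

### 3.1. A Dependence Statistic for Padded Intervals

Define
$$\Delta_k(t,a)=E(e^{itZ_a}\mid X_k=1)-E(e^{itZ_a}\mid X_k=0).$$
Let $P$ and $Q$ be the two conditional laws of $Y$, let $\nu_a$ be the law of $Z_a-Y$, and let $\varphi$ denote a characteristic function. Then
$$\Delta_k(t,a)=\{\varphi_P(t)-\varphi_Q(t)\}\,\varphi_{\nu_a}(t). \tag{3.1}$$
In particular, $\Delta_k\equiv0$ for $k\notin\mathcal D$, whatever the padding law.

Let $\widehat\Delta_k$ be the corresponding difference of sample means, set to zero if a group is empty. For a nonempty closed set $A\subseteq[0,1]$, put
$$\widehat\xi_k=\max_{a\in A}\ \max_{0\le t\le\log n}|\widehat\Delta_k(t,a)|.$$
We retain the $d$ predictors with the largest $\widehat\xi_k$, and call this characteristic function difference screening, CFD-SIS$(A)$. It does not use $\rho$, $M$ or the padding law. Comparing empirical characteristic functions is a classical two-sample device (Epps and Singleton 1986); our contribution is its optimality in this problem.

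### 3.2. The Limits of Sure Screening

We use the following conditions.

(C1) $\kappa\le\Pr(X_k=1)\le1-\kappa$ for all $k$, where $0<\kappa\le1/2$.

(C2) $|\mathcal D|\le d$, and $W_k\ge\rho$ for all $k\in\mathcal D$, where $0<\rho\le M$.

(C3) $4d\le\sqrt p$ and $M\le p$.

Let $n^*$ be the minimax sample size over all laws satisfying (2.1), (C1) and (C2). The constants implicit in $\asymp$ depend only on $\rho$, $\kappa$ and, where it appears, $a$.

**Theorem 3.1.** *Let $r=\max\{1,\lfloor1/\rho\rfloor\}$. Under* (C3),
$$n^*\asymp M^{2r}\log p.$$
*For every $A$, CFD-SIS$(A)$ retains $\mathcal D$ with probability at least $1-3/p$ once $n\ge C(\rho,\kappa)M^{2r}\log p$. Moreover, for all $\rho\le1$, and without* (C3),
$$n^*\ge\Big(\frac{M+2}{\pi}\Big)^{2\lfloor1/\rho\rfloor}\log\frac{p}{4d}. \tag{3.2}$$
*The bound (3.2) holds even if the padding law is known, all intervals have width one, and the endpoints lie on a finite grid.*

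The theorem identifies the smallest detectable signal, including its constant. Let $n=\lceil M^\beta\log p\rceil$, where $\beta>2$ is not an even integer, and let $M\to\infty$ under (C3). Then sure screening at a fixed signal level $\rho$ is possible if and only if
$$\rho>\frac1{\lceil\beta/2\rceil}.$$
For example, raising $n/\log p$ from $M^{2.1}$ to $M^{3.9}$ leaves the threshold at half the width.

Over this class, any single point of the interval is already rate optimal. That changes when $U$ and $V$ are independent. Let $n^*_{\rm ind}$ be the minimax sample size over this subclass. Let $n^*_{{\rm ind},a}$ be the same quantity for procedures that observe only $(\mathbf x,Z_a)$.

**Theorem 3.2.** *Assume* (C3).

*(i) We have $n^*_{\rm ind}\asymp M^2\log p$. More precisely,*
$$n^*_{\rm ind}\ge\max\Big\{\frac{M^2}{\rho^2},\ \Big(\frac65\Big)^{\lfloor1/(2\rho)\rfloor}\Big\}\log\frac p{4d}, \tag{3.3}$$
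*and on this subclass CFD-SIS$([0,1])$ retains $\mathcal D$ with probability at least $1-3/p$ if*
$$\frac n{\log(np)}\ge C(\kappa)\,\frac{M^2}{\rho^2}\,e^{4\pi^2/\rho}. \tag{3.4}$$
*This guarantee remains valid if $U+V\le1$ is weakened to $E(U+V)\le1$.*

*(ii) For $a\in[0,1]$ and $b=\max(a,1-a)$,*
$$n^*_{{\rm ind},a}\asymp M^{2\max\{1,\lfloor b/\rho\rfloor\}}\log p,$$
*and CFD-SIS$(\{a\})$ attains this order.*

So the midpoint is rate optimal exactly when $\rho>1/4$, a one-third point exactly when $\rho>1/3$, and an endpoint exactly when $\rho>1/2$. The extension to $E(U+V)\le1$ covers, after rescaling, the Poisson and chi-squared paddings used by Zhong et al.

The last result concerns ADD-SIS itself, which retains the $d$ largest estimated ADDs. We break ties at random.

**Theorem 3.3.** *For every $\rho<1$ there is $\varepsilon>0$ with the following property. For all $M\ge2$ and $p\ge d$, some law with $U=V=1/2$ satisfies* (C1) *and* (C2)*, and under this law ADD-SIS has*
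$$\Pr(\mathcal D\subseteq\widehat{\mathcal D})\le d/p+4p\,e^{-\varepsilon n/4}.$$

*Remark.* First, these results do not contradict the theorem of Zhong et al. under noninformative censoring. They limit its extension to padded intervals. Second, their Assumption (A1) allows signals of order $n^{-\tau}$. For fixed $M$ and any $\tau>0$, (3.3) shows that no procedure can screen such signals uniformly, even with mutually independent paddings. The examples for this statement use a grid that becomes finer with $n$.

## 4. Least Favorable Examples

Each example specifies a response and one active predictor $X$, which is a fair Bernoulli variable. The remaining predictors are independent fair coins, independent of everything else.

**Example 1 (No padding).** Let $U=V=0$ and $Y\in\{0,M\}$, with
$$\Pr(Y=M\mid X)=\tfrac12\{1+(-1)^X\rho/M\}.$$
The signal is $W=\rho$. This example gives the complete-data bound.

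**Example 2 (Parity).** Fix an integer $r\ge1$ and a step $0<h\le1/r$. Let $J_1,\dots,J_r$ be independent with mass function
$$q(j)=\frac2{M+2}\sin^2\frac{\pi(j+1)}{M+2},\qquad j=0,\dots,M.$$
Let $B_1,\dots,B_r$ be fair bits, independent of each other and of the $J_i$. Put
$$Y=h\sum_{i=1}^rJ_i,\qquad X=\sum_{i=1}^rJ_i \bmod 2,\qquad S=\sum_{i=1}^rB_i.$$
The two conditional laws of $Y$ live on the even and on the odd multiples of $h$. Since $W$ is their Wasserstein distance, $W\ge h$.

For Theorem 3.1 we take $h=1/r$, $V=S/r$ and $U=1-V$. The interval then reveals only $\sum_i(J_i+B_i)$. Each bit nearly hides the parity of one $J_i$, and these effects multiply, as in the XOR lemmas of information theory. The law $q$ is the discrete form of the density with least Fisher information on an interval (see Bickel 1981).

**Example 3 (Overlap).** Given $\rho<1$, choose $\alpha\in(1/2,1)$ and $\varepsilon\in(0,1/2)$ with $\alpha(1-\varepsilon)(1-2\varepsilon)\ge\rho$. Let $U=V=1/2$, and let $H\sim\text{Bernoulli}(\varepsilon)$ be independent of $X$.

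If $H=1$, set $Y=M$. If $H=0$, set $Y=\alpha X$ with probability $1-\varepsilon$, and $Y=\alpha(1-X)$ otherwise. Then $W=\alpha(1-\varepsilon)(1-2\varepsilon)\ge\rho$.

Here the word raises the salary stochastically, and the midpoint equals $Y$. The NPMLE nevertheless merges the two lower salaries, because their intervals overlap.

## 5. An Application

The advertisements studied by Zhong et al. quote salaries between 3k and 80k yuan, in multiples of 1k. They screen $p=677$ words, and their preferred model has $d=60$. To put our bounds on this scale, take a salary range of 75k and a maximal width of 5k. This is an evaluation of worst-case formulas, not a reanalysis of their data.

**Table 1.** Exponent of $M$ in the minimax sample size when the maximal width is 5k.

| Signal $W_k$ | Arbitrary paddings | Independent, one-third point | Independent, midpoint | Independent, both endpoints |
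|---|---|---|---|---|
| 3k | 2 | 2 | 2 | 2 |
| 2k | 4 | 2 | 2 | 2 |
| 1.5k | 6 | 4 | 2 | 2 |
| 1k | 10 | 6 | 4 | 2 |

For a signal of 1k we have $M=15$ and $r=5$, and Example 2 lies exactly on the 1k grid. By (3.2), any procedure that retains every such word with probability at least $1/2$ needs
$$n\ge(17/\pi)^{10}\log(677/240)>2\times10^7$$
advertisements. The complete-data factor $M^2/\rho^2$ is only $5625$.

## 6. Conclusion and Discussion

For padded intervals and a fixed signal level, the order $M^2\log p$ is attainable uniformly exactly when the signal exceeds half the maximal width. Mutual independence of the paddings restores it at every fixed signal level, provided both endpoints are used.

The staircase is a cost of being model-free. If $F_{+k}-F_{-k}$ has constant sign, then $W_k$ is an absolute difference of means, which padding preserves. The hard laws in Example 2 cross many times.

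Two matters remain open. We have not determined how the upper constant in Theorem 3.1 behaves as $\rho$ approaches a threshold from above. In Theorem 3.2(i), the dependence on $1/\rho$ is exponential, but the constants in the exponents of (3.3) and (3.4) differ.

## Supplementary Materials

### S.1. Lower Bounds

For a fair Bernoulli variable $X$ and an observation $O$, define
$$\chi(O)=E\big[E\{(-1)^X\mid O\}^2\big].$$
By Jensen's inequality, replacing $O$ by a function of $O$ cannot increase $\chi$.

**Lemma S.1.** *Let $\mathbb P_k$ be the law of the sample when $X$ is placed in position $k$, the other predictors are independent fair coins, and $O$ is the observed part of the response. If a procedure has $\mathbb P_k(k\in\widehat{\mathcal D})\ge1/2$ for all $k$, then $n\chi(O)\ge\log\{p/(4d)\}$.*

*Proof.* Let $\mathbb P_0$ keep the law of $O$ and make all predictors independent fair coins, independent of $O$. Since $|\widehat{\mathcal D}|\le d$, some $k$ has $\mathbb P_0(k\in\widehat{\mathcal D})\le d/p$.

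For one observation, the likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ is $1+(-1)^{X_k}m(O)$, where $m(O)=E\{(-1)^X\mid O\}$. Its second moment under $\mathbb P_0$ is $1+\chi(O)$. The Cauchy–Schwarz inequality gives
$$\tfrac14\le\{1+\chi(O)\}^n\,d/p\le e^{n\chi(O)}\,d/p.\qquad\square$$

**Lemma S.2.** *In Example 2, $X$ is fair and*
$$\chi(Y+hS)\le\{\pi/(M+2)\}^{2r}. \tag{S.1}$$
*If $S'$ is a further independent copy of $S$, then*
$$\chi(Y-hS',\,Y+hS)\le(5/6)^r. \tag{S.2}$$

*Proof.* Put $N=M+2$. The sum $\sum_{l=0}^{N-1}(-1)^l\sin^2(\pi l/N)$ vanishes. For odd $N$, pair $l$ with $N-l$. For even $N\ge4$, write $2\sin^2x=1-\cos2x$ and sum the geometric series. Hence each $J_i$ has fair parity, and $X$ is fair.

Extend $q$ by zero. For one component,
$$m(l):=E\{(-1)^{J}\mid J+B=l\}=(-1)^l\,\frac{q(l)-q(l-1)}{q(l)+q(l-1)},\qquad 0\le l\le M+1.$$
Therefore
$$\chi_1:=E\,m(J+B)^2=\sum_{l=0}^{M+1}\frac{\{q(l)-q(l-1)\}^2}{2\{q(l)+q(l-1)\}}\le\sum_{l=0}^{M+1}\big\{\sqrt{q(l)}-\sqrt{q(l-1)}\big\}^2.$$
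For $0\le l\le M$ we have $\sqrt{q(l-1)}+\sqrt{q(l+1)}=2\cos(\pi/N)\sqrt{q(l)}$. The last sum thus equals $2-2\cos(\pi/N)$, and $\chi_1\le\pi^2/N^2$.

By independence, the conditional mean of $(-1)^X$ given all the $J_i+B_i$ is $\prod_i m(J_i+B_i)$. Its second moment is $\chi_1^r$. Since $Y+hS$ is a function of these sums, (S.1) follows.

For (S.2), write $S'=\sum_iB_i'$ and reveal all pairs $(J_i-B_i',J_i+B_i)$. Each pair determines $B_i+B_i'$. With probability $1/2$ this sum is $0$ or $2$, and $J_i$ is determined. Otherwise $B_i$ is conditionally fair, and the pair reveals only $J_i+B_i$. Each component therefore contributes the factor $(1+\chi_1)/2\le(1+\pi^2/16)/2<5/6$. $\square$

### S.2. An Inversion Inequality

Let $P,Q$ be probability measures on $[0,M]$. In this subsection $M$ may be any positive real number. Let $G$ be the difference of their distribution functions, and let $W=\|G\|_1$. Write $\widetilde G(t)=\int e^{ity}G(y)\,dy$. Then
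$$\varphi_P(t)-\varphi_Q(t)=-it\,\widetilde G(t),\qquad|\widetilde G(t)|\le W. \tag{S.3}$$

The first lemma is a version of the Bohr–Favard inequality. We use the following classical fact (see Vaaler 1985, Theorem 4): *for every $T>0$ there is an entire function of exponential type at most $T$ whose $L^1(\mathbb R)$ distance from the sign function is $\pi/T$.*

**Lemma S.3.** *For every $T>0$,*
$$W\le\frac\pi T+2\Big(M\int_0^T|\widetilde G(t)|^2\,dt\Big)^{1/2}.$$

*Proof.* By the stated fact, $1_{[0,\infty)}=K+e$, where $K$ is entire of exponential type at most $T$ and $\|e\|_1=\pi/(2T)$. Convolving with $P-Q$ gives
$$G=g+e*(P-Q),\qquad g=K*(P-Q),\qquad\|e*(P-Q)\|_1\le\pi/T.$$
The function $g$ is integrable and entire of exponential type at most $T$. By the Paley–Wiener theorem, $\widetilde g$ vanishes outside $[-T,T]$. On that interval, (S.3) gives
$$|\widetilde g(t)|=|\widetilde G(t)|\,|1+it\,\widetilde e(t)|\le(1+\pi/2)|\widetilde G(t)|.$$
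Since $G$ vanishes outside $[0,M]$, we have $W\le\pi/T+\sqrt M\,\|g\|_2$. Now apply Plancherel's identity, using that $|\widetilde G|$ is even and $(1+\pi/2)^2/\pi<4$. $\square$

Step 1 of the next proof is the analog, for characteristic functions, of a consequence of Obrechkoff's (1923) inequality for polynomials with nonnegative coefficients; see also Eremenko and Fryntov (2016). Step 3 is the standard sublevel set estimate (see Carbery, Christ, and Wright 1999).

**Lemma S.4.** *Let $r\ge1$ be an integer and let $0<T<(r+1)\pi$. There is $C_1=C_1(r,T)$ such that, for every probability measure $\nu$ on an interval of length one and every $\eta>0$,*
$$\operatorname{Leb}\{t\in[0,T]:|t\varphi_\nu(t)|\le\eta\}\le C_1\eta^{1/r}.$$

*Proof.* Translating $\nu$ does not change $|\varphi_\nu|$, so assume that $\nu$ lives on $[0,1]$. Put $\psi_\nu(t)=t\varphi_\nu(t)$.

*Step 1: every zero of $\psi_\nu$ in $[0,T]$ has multiplicity at most $r$.* The zero at the origin is simple. Let $0<t\le T$, and consider
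$$R(s)=\sin s\,\prod_{j=1}^r(j\pi-s).$$
On $(0,(r+1)\pi)$ this function is nonnegative and vanishes only at $\pi,\dots,r\pi$. Choose $\theta\in(0,(r+1)\pi-t)$ so that no atom $u$ of $\nu$ has $\theta+tu\in\pi\mathbb Z$. This excludes only countably many values of $\theta$. Then
$$\int R(\theta+tu)\,\nu(du)>0.$$
This integral is the imaginary part of a complex linear combination of $\varphi_\nu(t),\varphi_\nu'(t),\dots,\varphi_\nu^{(r)}(t)$. Hence these numbers cannot all vanish.

*Step 2: uniformity in $\nu$.* The probability measures on $[0,1]$ form a weakly compact set, and each $\psi_\nu^{(j)}(t)$ is jointly continuous in $(\nu,t)$. By Step 1 there is $\lambda=\lambda(r,T)>0$ such that
$$\max_{0\le j\le r}\max\big\{|\operatorname{Re}\psi_\nu^{(j)}(t)|,\ |\operatorname{Im}\psi_\nu^{(j)}(t)|\big\}\ge2\lambda$$
for all $\nu$ and all $t\in[0,T]$. Also $|\psi_\nu^{(j)}|\le T+r+1$ on $[0,T]$ for $j\le r+1$.

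Divide $[0,T]$ into finitely many closed intervals of length at most $\lambda/(T+r+1)$, chosen without reference to $\nu$. On each interval $I$ there are $f\in\{\operatorname{Re}\psi_\nu,\operatorname{Im}\psi_\nu\}$ and $j\le r$ such that $|f^{(j)}|\ge\lambda$ throughout $I$.

*Step 3: the sublevel set.* Let $\eta<\lambda$, and let $\ell$ be the measure of the compact set $\{t\in I:|f(t)|\le\eta\}$. If $j=0$, the set is empty. If $j\ge1$ and $\ell>0$, the set contains $j+1$ points at mutual distance at least $\ell/j$.

The divided difference of $f$ at these points has absolute value at most $(j+1)\eta(j/\ell)^j$. By the mean value theorem for divided differences, its absolute value is at least $\lambda/j!$. Thus
$$\ell\le j\{(j+1)!\,\eta/\lambda\}^{1/j}\le r(r+1)!\,(\eta/\lambda)^{1/r}.$$
Summing over the intervals proves the claim for $\eta<\lambda$. For $\eta\ge\lambda$, the measure is at most $T\le T(\eta/\lambda)^{1/r}$. $\square$

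**Proposition S.5.** *Let $r\ge1$ be an integer and let $\rho>1/(r+1)$. There is $c=c(r,\rho)>0$ such that, whenever $W\ge\rho$ and $\nu$ is a probability measure on an interval of length one,*
$$\max_{0\le t\le(r+1)\pi}|\varphi_P(t)-\varphi_Q(t)|\,|\varphi_\nu(t)|\ge c\,W M^{-r}.$$

*Proof.* Call the left side $\delta$. The condition on $\rho$ allows us to fix $T$ with $\pi/\rho<T<(r+1)\pi$. Put $\gamma=1-\pi/(T\rho)>0$. Since $\pi/T\le(1-\gamma)W$, Lemma S.3 gives
$$\frac{\gamma^2W^2}{4M}\le\int_0^T|\widetilde G|^2. \tag{S.4}$$

Define $\eta$ by $C_1\eta^{1/r}=\gamma^2/(8M)$. By (S.3) and Lemma S.4, the set $\{|\psi_\nu|\le\eta\}$ contributes at most $\gamma^2W^2/(8M)$ to the integral.

Elsewhere use $|\widetilde G|\le\delta/|\psi_\nu|$. The sets $\{2^l\eta<|\psi_\nu|\le2^{l+1}\eta\}$, $l\ge0$, contribute in total at most
$$\sum_{l\ge0}\frac{\delta^2}{4^l\eta^2}\,C_1(2^{l+1}\eta)^{1/r}\le\frac{4\delta^2}{\eta^2}\cdot\frac{\gamma^2}{8M}.$$
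Comparison with (S.4) yields $\delta\ge\eta W/2$. Finally, $\eta=\{\gamma^2/(8C_1M)\}^r$. $\square$

For mutually independent paddings, the zeros can be avoided by letting $a$ depend on the frequency.

**Proposition S.6.** *Let $U,V\ge0$ be independent with $E(U+V)\le1$. If $W\ge\rho$, then*
$$\max_{0\le a\le1}\ \max_{0\le t\le2\pi/\rho}|\varphi_P(t)-\varphi_Q(t)|\,|\varphi_{\nu_a}(t)|\ge\frac{W e^{-2\pi^2/\rho}}{32M}.$$

*Proof.* The function $\varphi_U$ is analytic in the upper half-plane, continuous on its closure, and bounded by one. For $t>0$, Jensen's inequality gives $\varphi_U(it)\ge e^{-tEU}$. The Poisson inequality for bounded analytic functions then gives
$$-tEU\le\int_{\mathbb R}\frac{t\,\log|\varphi_U(s)|}{\pi(s^2+t^2)}\,ds\le\frac1\pi\int_0^1\log|\varphi_U(at)|\,da.$$
For the second inequality, note that $\log|\varphi_U|$ is even and nonpositive, and that the Poisson kernel is at least $1/(2\pi t)$ on $[-t,t]$. The same bound holds for $V$.

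Since $|\varphi_{\nu_a}(t)|=|\varphi_U((1-a)t)|\,|\varphi_V(at)|$, adding the two bounds gives $\int_0^1\log|\varphi_{\nu_a}(t)|\,da\ge-\pi t$. Hence $\max_a|\varphi_{\nu_a}(t)|\ge e^{-\pi t}$.

Let $T=2\pi/\rho$, and call the left side of the assertion $\delta$. We have shown that $|\widetilde G(t)|\le\delta e^{\pi T}/t$ on $(0,T]$. Apply Lemma S.3, in which $\pi/T\le W/2$, and split the integral at $1/(32M)$:
$$\frac{W^2}{16M}\le\int_0^T|\widetilde G|^2\le\frac{W^2}{32M}+32M\delta^2e^{2\pi T}.$$
Rearranging proves the claim. $\square$

### S.3. Uniform Concentration

**Lemma S.7.** *Assume* (C1), (C3), *$E(U+V)\le1$ and $n\ge24\kappa^{-1}\log p$. For an absolute constant $C_0$, with probability at least $1-3/p$,*
$$\max_k\ \max_{0\le a\le1,\ 0\le t\le\log n}|\widehat\Delta_k(t,a)-\Delta_k(t,a)|\le\epsilon_n:=C_0\sqrt{\frac{\log(np)}{\kappa n}}.$$

*Proof.* By Chernoff's bound, all $2p$ groups contain at least $\kappa n/2$ observations, except with probability at most $2pe^{-\kappa n/8}\le1/p$. By Markov's inequality, all observed widths are at most $np$, except with probability at most $1/p$.

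Put $(s_1,s_2)=((1-a)t,at)$, which ranges over a triangle with legs $\log n$. On the second event, $\widehat\Delta_k$ and $\Delta_k$ are $2(M+np)$-Lipschitz in $(s_1,s_2)$ for the $\ell^1$ norm. Take a deterministic net of mesh $1/\{n(M+np)\}$. Since $M\le p$, its size is at most a fixed power of $np$, and passing to the net costs at most $4/n$.

Given the $k$th predictor column, the intervals in each group are independent draws from the corresponding conditional law. Apply Hoeffding's inequality to real and imaginary parts at each net point, and take a union bound over net points and $k$. For $C_0$ large enough, this adds at most $1/p$ to the failure probability. $\square$

On this event, every inactive predictor has $\widehat\xi_k\le\epsilon_n$. Since $|\mathcal D|\le d$, CFD-SIS$(A)$ retains $\mathcal D$ provided that
$$\max_{a\in A,\ 0\le t\le\log n}|\Delta_k(t,a)|>2\epsilon_n\quad\text{for all }k\in\mathcal D. \tag{S.5}$$

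### S.4. Proofs of the Theorems

Under (C3), $\log\{p/(4d)\}\ge\frac12\log p$ and $3/p<1/2$. In Example 1, $\chi(Y)=\rho^2/M^2$. By Lemma S.1, each of the three minimax sample sizes is therefore at least
$$M^2\rho^{-2}\log\{p/(4d)\}. \tag{S.6}$$

**Proof of Theorem 3.1.** For $\rho>1$, the lower bound follows from (S.6). For $\rho\le1$, use Example 2 with $r=\lfloor1/\rho\rfloor$, $h=1/r\ge\rho$, $V=hS$ and $U=1-V$. The interval is a function of $Y+hS$, so Lemma S.1 and (S.1) give (3.2). The example uses one fixed padding law, intervals of width one, and a finite grid.

For the upper bound, pick any $a\in A$. The law $\nu_a$ lives on $[-(1-a),a]$, and $\rho>1/(r+1)$. If $\log n\ge(r+1)\pi$, then (3.1) and Proposition S.5 bound the left side of (S.5) below by $c\rho M^{-r}$.

Now let $n\ge CM^{2r}\log p$ with $C\ge1$. The function $n\mapsto n/\log(np)$ is increasing and $M\le p$, so
$$\frac n{\log(np)}\ge\frac{CM^{2r}}{\log C+2r+2}.$$
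For $C=C(\rho,\kappa)$ large enough, we obtain $\log n\ge(r+1)\pi$, the sample size condition of Lemma S.7, and (S.5). $\square$

**Proof of Theorem 3.2.** (i) The first term of (3.3) is (S.6), and it dominates the second if $\rho>1/2$. For $\rho\le1/2$, use Example 2 with $r=\lfloor1/(2\rho)\rfloor$, $h=1/(2r)\ge\rho$, $U=hS'$ and $V=hS$. Lemma S.1 and (S.2) give the second term.

For $C(\kappa)$ large enough, (3.4) implies $\log n\ge2\pi/\rho$ and the sample size condition of Lemma S.7, because $\rho\le M$. By Proposition S.6 it also implies (S.5). Only $E(U+V)\le1$ has been used. For fixed $\rho$, the last display of the preceding proof, with $r=1$, shows that (3.4) holds once $n\ge C(\rho,\kappa)M^2\log p$.

(ii) Let $r=\max\{1,\lfloor b/\rho\rfloor\}$, and let $u$ and $v$ be the essential suprema of $U$ and $V$. Independence and (2.1) give $u+v\le1$. Hence $\nu_a$ lives on an interval of length $(1-a)u+av\le b$.

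Rescale by $1/b$ and apply Proposition S.5, which is allowed because $\rho/b>1/(r+1)$. For every active $k$ we obtain
$$\max_{0\le t\le(r+1)\pi/b}|\Delta_k(t,a)|\ge c'(\rho,a)\,M^{-r}.$$
The upper bound now follows as in Theorem 3.1.

If $\rho>b$, the lower bound is (S.6). Otherwise use Example 2 with $h=b/r\ge\rho$. For $a\ge1/2$, take $U=0$ and $V=S/r$, so that $Z_a=Y+hS$. For $a<1/2$, take $V=0$ and $U=1-S/r$, so that $Z_a=Y+hS-b$. In both cases $U$ and $V$ are independent, and Lemma S.1 and (S.1) apply. $\square$

**Proof of Theorem 3.3.** Use Example 3. Within each group, the NPMLE maximizes the product of the probabilities of the intervals $(Y^L,Y^R]$ over laws $\mu$ on the observed endpoints. The possible intervals are
$$I_1=(-\tfrac12,\tfrac12],\qquad I_2=(\alpha-\tfrac12,\alpha+\tfrac12],\qquad I_3=(M-\tfrac12,M+\tfrac12].$$

Let $\mathcal E$ be the event that each of the $2p$ groups contains both $I_1$ and $I_2$. For a given group and $j\in\{1,2\}$, an observation falls in that group with interval $I_j$ with probability at least $\varepsilon/4$. Hence $\Pr(\mathcal E^c)\le4pe^{-\varepsilon n/4}$.

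On $\mathcal E$, consider a group with counts $n_1,n_2\ge1$ and $n_3\ge0$. Since $I_3$ is disjoint from $I_1\cup I_2$, the likelihood is at most
$$\{1-\mu(I_3)\}^{n_1+n_2}\mu(I_3)^{n_3}.$$
The likelihood attains the maximum of this bound exactly when $\mu(I_3)=n_3/(n_1+n_2+n_3)$ and all remaining mass lies in $I_1\cap I_2$. The only endpoint in $I_1\cap I_2$ is $1/2$, and the only possible endpoint in $I_3$ is $M+1/2$. So the NPMLE is
$$(1-\bar H)\,\delta_{1/2}+\bar H\,\delta_{M+1/2},$$
where $\bar H$ is the group mean of $H$.

Consequently, on $\mathcal E$, ADD-SIS ranks the predictors by $|\bar H_{+k}-\bar H_{-k}|$. Define these scores on the whole sample space, with value zero when a group is empty. They are exchangeable in $k$, because the $p$ predictors are independent fair coins, independent of $H$. Ranking by them therefore retains the active predictor with probability $d/p$. Adding $\Pr(\mathcal E^c)$ completes the proof. $\square$

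## References

Belomestny, D., and Goldenshluger, A. (2021), "Density Deconvolution under General Assumptions on the Distribution of Measurement Errors," *The Annals of Statistics*, 49, 615–649.

Bickel, P. J. (1981), "Minimax Estimation of the Mean of a Normal Distribution when the Parameter Space Is Restricted," *The Annals of Statistics*, 9, 1301–1309.

Capitao-Miniconi, J., Gassiat, É., and Lehéricy, L. (2024), "Deconvolution of Repeated Measurements Corrupted by Unknown Noise," arXiv:2409.02014.

Carbery, A., Christ, M., and Wright, J. (1999), "Multidimensional van der Corput and Sublevel Set Estimates," *Journal of the American Mathematical Society*, 12, 981–1015.

Dedecker, J., Fischer, A., and Michel, B. (2015), "Improved Rates for Wasserstein Deconvolution with Ordinary Smooth Error in Dimension One," *Electronic Journal of Statistics*, 9, 234–265.

Durot, C., and Mukherjee, D. (2024), "Minimax Optimal Rates of Convergence in the Shuffled Regression, Unlinked Regression, and Deconvolution under Vanishing Noise," arXiv:2404.09306.

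Epps, T. W., and Singleton, K. J. (1986), "An Omnibus Test for the Two-Sample Problem Using the Empirical Characteristic Function," *Journal of Statistical Computation and Simulation*, 26, 177–203.

Eremenko, A., and Fryntov, A. (2016), "Remarks on the Obrechkoff Inequality," *Proceedings of the American Mathematical Society*, 144, 703–707.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Hall, P., and Meister, A. (2007), "A Ridge-Parameter Approach to Deconvolution," *The Annals of Statistics*, 35, 1535–1558.

Meister, A., and Neumann, M. H. (2010), "Deconvolution from Non-Standard Error Densities under Replicated Measurements," *Statistica Sinica*, 20, 1609–1636.

Obrechkoff, N. (1923), "Sur un problème de Laguerre," *Comptes Rendus de l'Académie des Sciences*, 177, 102–104.

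Rousseau, J., and Scricciolo, C. (2024), "Wasserstein Convergence in Bayesian and Frequentist Deconvolution Models," *The Annals of Statistics*, 52, 1691–1715.

Turnbull, B. W. (1976), "The Empirical Distribution Function with Arbitrarily Grouped, Censored and Truncated Data," *Journal of the Royal Statistical Society*, Series B, 38, 290–295.

Vaaler, J. D. (1985), "Some Extremal Functions in Fourier Analysis," *Bulletin of the American Mathematical Society*, 12, 183–216.

Yu, Q., Schick, A., Li, L., and Wong, G. Y. (1998), "Asymptotic Properties of the GMLE with Case 2 Interval-Censored Data," *Statistics & Probability Letters*, 37, 223–228.

Zhong, W., Qian, C., Liu, W., Zhu, L., and Li, R. (2023), "Feature Screening for Interval-Valued Response with Application to Study Association between Posted Salary and Required Skills," *Journal of the American Statistical Association*, 118, 805–817.
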